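\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Statistical Multiplexing in Stochastic Network Calculus:\\ A Pollaczek--Khinchine Bound for Independent Stationary Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A superposition theorem is presented for independent stationary flows in continuous time. Each flow is described only by a linear {\em virtual-backlog-centric stochastic arrival curve}, whose bounding function may be any function decreasing to zero. In Jiang's basic calculus the bounding functions of independent flows are convolved, so that the backlog bound grows at least linearly with the number of flows. We replace the convolution by a {\em thinned convolution}, in which a flow of rate $\rho$ takes part with probability $\rho/(\rho+\delta)$, where $\delta$ is the spare capacity. For $\delta=0$ this is Jiang's formula. For $\delta>0$ it is dominated by a Pollaczek--Khinchine law that depends only on the load and the rate-weighted average bounding function. For a common convex bounding function, this law is the exact worst case over all numbers of flows. For an arbitrary common bounding function, the worst case over $N$ flows of equal rate converges, as $N\to\infty$, to the same law formed with the greatest convex minorant. Concatenation, output, per-flow service, backlog and delay results are derived for stochastic strict servers with constant ideal rate and independent stationary impairments.
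\end{abstract}

\section{Introduction}

Packet networks are economical because independent sources seldom burst together, and a theory of stochastic service guarantees should be able to quantify this effect. It should also ask little of each source. A convenient description of a source is the tail of the backlog that it would create alone on a link of given rate, since this can be measured without any model of its correlations.

Jiang \cite{J05} organized stochastic network calculus around five properties:
\begin{itemize}
\item[(P.1)] {\bf (Superposition)} an arrival curve for an aggregate of flows;
\item[(P.2)] {\bf (Concatenation)} a service curve for servers in tandem;
\item[(P.3)] {\bf (Output Characterization)} an arrival curve for departures;
\item[(P.4)] {\bf (Per-Flow Service)} a service curve for one flow among several;
\item[(P.5)] {\bf (Service Guarantees)} bounds on backlog and delay.
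\end{itemize}
He proved them in the general case and, with smaller bounding functions, in the independent case \cite[Theorems 4.1--4.5]{J05}. Ciucu and Schmitt \cite{CS12} later showed that his traffic model, which bounds the maximum backlog up to the present, is quasi-deterministic for stationary ergodic flows. They concluded that it cannot account for statistical multiplexing gain.

The degeneracy disappears if one bounds the present backlog instead, as in the virtual-backlog-centric (v.b.c) model \cite{gSBB,JL08}. A second obstacle remains, in the superposition rule itself. The rule bounds the backlog of an aggregate by a sum with one independent term for each flow. With $N$ flows having the same nonzero bounding function, the buffer it prescribes grows at least linearly in $N$, however lightly the link is loaded.

This paper removes the second obstacle for independent {\em stationary} flows with {\em linear} v.b.c curves and bounding functions tending to zero. No Markov, mixing or moment assumption is made.

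First, we prove that only a random subset of the flows has to be included in the sum (Theorem \ref{t_sup}). At load $\nu<1$, the mean size of this subset is at most $\nu/(1-\nu)$ for every $N$. For instance, if each flow has bounding function $e^{-x}$, the aggregate has bounding function $\nu e^{-(1-\nu)x}$, in place of the tail of an Erlang law of order $N$.

Second, we carry this gain into (P.2) -- (P.5) for stochastic strict servers with constant ideal rate (Theorems \ref{t_con} -- \ref{t_ser}). In (P.2) and (P.3) this costs a rate margin and a prefactor.

Third, we determine worst cases for flows with a common bounding function $f$ (Theorems \ref{t_many} and \ref{t_fixed}). If $f$ is convex, our Pollaczek--Khinchine bound is the smallest bound valid for all $N$, at every load below one and every positive backlog level. If $f$ is also subexponential, Theorem \ref{t_sup} has the exact tail asymptotics for each fixed $N$. For arbitrary $f$ and equal rates, we find the limit of the worst case as $N\to\infty$.

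Section \ref{s2} gives the model and two preliminary lemmas. Section \ref{s3} proves (P.1) -- (P.5) and compares them with earlier work. Section \ref{s4} refines the bound for non-convex bounding functions, Section \ref{s5} constructs worst-case flows, and Section \ref{s6} concludes.

\section{Network Model and Preliminaries}\label{s2}

\subsection{Network Model and Notation}

Time is continuous; slotted time is treated in a remark after Theorem \ref{t_sup}. A {\em stationary flow} is a locally finite random measure $A$ on $\mathbb R$ whose law is invariant under shifts. We write $A(s,t)$ for the traffic in $[s,t)$, $A(t)$ for $A(0,t)$, and $A\{t\}$ for the burst at time $t$. Packets and fluid are both allowed. The {\em virtual backlog} at rate $c$ is
$$
W_A^c(t)=\sup_{s\le t}\,[A(s,t)-c(t-s)].
$$
The time argument is omitted when it is $0$.

A {\em bounding function} is the tail $f(x)=P\{X>x\}$ of a finite nonnegative random variable. In particular $f(x)=1$ for $x<0$. Any decreasing bound that tends to zero can be put in this form by capping it at $1$ and taking right limits. We denote by $f\circledast g$ the tail of the sum of independent variables with tails $f$ and $g$. In \cite{J05} this is written $1-\bar f\ast\bar g$.

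\begin{definition}
A stationary flow has a v.b.c stochastic arrival curve of rate $\rho>0$ with bounding function $f$, written $A\sim\langle f,\rho\rangle$, if $P\{W_A^\rho>x\}\le f(x)$ for all $x\ge0$.
\end{definition}

By stationarity and monotone convergence, this is equivalent to the usual condition
\begin{equation}\label{e_vbc}
P\Big\{\sup_{0\le s\le t}[A(s,t)-\rho(t-s)]>x\Big\}\le f(x)\qquad\text{for all }t,x\ge0 .
\end{equation}
It is implied by the maximum-backlog (m.b.c) condition of \cite{J05} with the same curve and bounding function. A curve $\alpha(t)\le\sigma+\rho t$ is covered by using $f(x-\sigma)$. Since $A(-n,0)\le\rho n+W_A^\rho$ and $W_A^\rho$ is finite, the ergodic theorem gives
\begin{equation}\label{e_mean}
E A(0,1)\le\rho .
\end{equation}

Servers are empty at time $0$, and cumulative processes are left-continuous. Following \cite{J05}, a {\em stochastic strict server} of rate $C$ with impairment process $I$ delivers at least $C(t-s)-I(s,t)$ during $[s,t)$ whenever it is backlogged throughout $(s,t]$. A flow with arrivals $A$ and departures $A^*$ has delay $D(t)=\inf\{d\ge0:A(t)\le A^*(t+d)\}$. It receives a {\em weak stochastic service curve} of rate $R$ with bound $g$ if, for all $t,x\ge0$,
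$$
P\Big\{A^*(t)<\inf_{0\le s\le t}\big[A(s)+(R(t-s)-x)^+\big]\Big\}\le g(x).
$$
This is the form used in \cite{CBL06}, and it implies the weak form in \cite{J05}.

\subsection{Background on Superposition}

Throughout, $A_1,\dots,A_N$ are {\em independent stationary flows with $A_i\sim\langle f_i,\rho_i\rangle$}. Some of them may represent impairments. For $S\subseteq\{1,\dots,N\}$, let $A_S=\sum_{i\in S}A_i$, $\rho(S)=\sum_{i\in S}\rho_i$ and $W_S^c=W_{A_S}^c$, and abbreviate $W_{\{i\}}^c$ to $W_i^c$. The supremum of a sum is at most the sum of the suprema, so
\begin{equation}\label{e_split}
W_S^c(t)\le W_i^r(t)+W_{S\setminus i}^{c-r}(t)\qquad(i\in S,\ 0\le r\le c).
\end{equation}
Iterating shows that $W_S^c$ is finite for $c\ge\rho(S)$, and that the whole aggregate has bounding function $f_1\circledast\cdots\circledast f_N$ at rate $\sum_i\rho_i$. This is the argument and the formula of \cite[Theorem 4.1]{J05}.

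For $0<\nu<1$ and a bounding function $f$, let $X^{(1)},X^{(2)},\dots$ be independent with tail $f$. Let $G$ be independent of them, with $P\{G=k\}=(1-\nu)\nu^k$ for $k\ge0$. The {\em Pollaczek--Khinchine tail} is
$$
\Psi_{\nu,f}(x)=P\{X^{(1)}+\dots+X^{(G)}>x\}.
$$
Conditioning on the first term gives
\begin{equation}\label{e_ren}
\Psi_{\nu,f}(x)=\nu\,E\,\Psi_{\nu,f}(x-X^{(1)})\qquad(x\ge0).
\end{equation}

\subsection{Properties of the Virtual Backlog}

Let $W=W_A^c$ be finite. We use its standard description as a reflected process:
$$
W(t)-W(s)=A(s,t)-c(t-s)+L(t)-L(s).
$$
Here $L$ is continuous, nondecreasing, and constant on each component of the open set $\{t:W(t)>0\}$. Thus $W$ is left-continuous, jumps by $A\{t\}$ just after $t$, and falls at rate at most $c$.

The bits of a burst at time $t$ find the levels $W(t)+uA\{t\}$, $0<u<1$. The traffic that finds a level above $y$ is therefore the measure
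$$
\mu_y(dt)=\Big(\int_0^1\ind\{W(t)+uA\{t\}>y\}\,du\Big)A(dt).
$$
Let $m_A^c(y)=E\,\mu_y([0,1))$ be its mean rate. The next lemma is a form of the classical level crossing identity; see \cite{M94,KL00}.

\begin{lemma}\label{l_level}
Let $A$ be a stationary flow with $W=W_A^c$ finite. For $y\ge0$ and $s\le t$,
\begin{equation}\label{e_level}
m_A^c(y)=c\,P\{W>y\},\qquad (W(t)-y)^+-(W(s)-y)^+\le\mu_y([s,t)).
\end{equation}
If $A\sim\langle f,\rho\rangle$, then $m_A^\rho(y)\le\rho f(y)$ for all real $y$.
\end{lemma}
\begin{proof}
Let $\varphi\ge0$ be continuous with compact support in $(y,\infty)$. Since $\varphi(0)=0$, the term in $L$ vanishes in the chain rule for functions of bounded variation, which gives
$$
\int_{W(s)}^{W(t)}\varphi(z)\,dz=\int_{[s,t)}\int_0^1\varphi(W(v)+uA\{v\})\,du\,A(dv)-c\int_s^t\varphi(W(v))\,dv .
$$
The left side is a difference of two bounded variables with the same law, so it has mean zero. Take expectations with $[s,t)=[0,1)$ and let $\varphi\uparrow\ind_{(y,\infty)}$ to obtain the identity. Dropping the last term and taking the same limit on each path gives the inequality. The final claim follows from the identity for $y\ge0$ and from (\ref{e_mean}) for $y<0$.
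\end{proof}

The second lemma is needed only for (P.2) and (P.3). For $\theta>0$, put
$$
M_\theta Z(t)=\sup_{s\le t}\,[Z(s)-\theta(t-s)].
$$
Such discounted maxima are used in \cite{CBL06,JL08}. If $Z$ is stationary and left-continuous, so is $M_\theta Z$, and the latter falls at rate at most $\theta$.

\begin{lemma}\label{l_max}
Let $Z$ be a finite, stationary, left-continuous process such that $Z(t)+rt$ is nondecreasing, where $r\ge\theta$. Then $P\{M_\theta Z(0)>x\}\le(r/\theta)P\{Z(0)>x\}$ for all real $x$.
\end{lemma}
\begin{proof}
If $M_\theta Z(0)>x$, left-continuity gives $u>0$ with $Z(-u)>x+\theta u$. Then $Z>x$ on $[-u,-u+\theta u/r]$, which is a fraction $\theta/r$ of $[-u,0]$. The maximal ergodic inequality \cite{K85} states that
$$
P\Big\{\sup_{u>0}\frac1u\int_{-u}^0\xi(s)\,ds\ge a\Big\}\le \frac{E\xi(0)}{a}
$$
for a nonnegative measurable stationary process $\xi$ and $a>0$. Apply it to $\xi=\ind\{Z>x\}$ with $a=\theta/r$.
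\end{proof}

\section{Independent Case Analysis for Stationary Flows}\label{s3}

\subsection{Thinned Convolution}

Inequality (\ref{e_split}) charges the aggregate for flow $i$ at all times. We apply it only at the instants when flow $i$ sends traffic, and return to arbitrary times by Lemma \ref{l_level}.

\begin{lemma}\label{l_rem}
Let $S$ be nonempty, and suppose $\rho_i\le r_i\le c-\rho(S\setminus i)$ for each $i\in S$. Then, for $x\ge0$,
$$
c\,P\{W_S^c>x\}\le\sum_{i\in S}E\,m_{A_i}^{r_i}\big(x-W_{S\setminus i}^{c-r_i}\big).
$$
\end{lemma}
\begin{proof}
The flow $A_S$ is stationary, and all the virtual backlogs involved are finite. By Lemma \ref{l_level},
\begin{equation}\label{e_sum}
c\,P\{W_S^c>x\}=\sum_{i\in S}E\int_{[0,1)}\int_0^1\ind\{W_S^c(t)+uA_S\{t\}>x\}\,du\,A_i(dt).
\end{equation}
Fix $i$. A flow has countably many bursts, so stationarity gives $P\{A_j\{t\}>0\}=0$ for every $t$. Conditioning on $A_i$ and using independence, we get $E\int\ind\{A_j\{t\}>0\}A_i(dt)=0$ for $j\ne i$. Hence, almost surely, $A_S\{t\}=A_i\{t\}$ for $A_i$-almost every $t$. By (\ref{e_split}), the $i$th term of (\ref{e_sum}) is then at most
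$$
E\int_{[0,1)}\int_0^1\ind\big\{W_i^{r_i}(t)+uA_i\{t\}>x-W_{S\setminus i}^{c-r_i}(t)\big\}\,du\,A_i(dt).
$$
The process $W_{S\setminus i}^{c-r_i}(t)$ is independent of $A_i$ and has the same law $Q$ at every $t$. Conditioning on $A_i$ and applying Fubini's theorem, the last expression equals $\int m_{A_i}^{r_i}(x-z)\,Q(dz)$.
\end{proof}

\begin{definition}
Let $c\ge\rho(S)$ and $\delta=c-\rho(S)$. Take independent variables $X_i$ with tail $f_i$, $T_i$ exponential with rate $\rho_i$, and $T$ exponential with rate $\delta$, where $T=\infty$ if $\delta=0$. The {\em thinned convolution} is
$$
\Phi_{S,c}(x)=P\Big\{\sum_{i\in S}X_i\,\ind\{T_i<T\}>x\Big\}.
$$
\end{definition}

Flow $i$ is retained with probability $\rho_i/(\rho_i+\delta)$. The thinned convolution never exceeds the ordinary one, and equals it when $\delta=0$.

\subsection{Basic Properties (P.1) -- (P.5)}

\begin{theorem}\label{t_sup}
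{\bf (P.1: Superposition)} Let $A_i\sim\langle f_i,\rho_i\rangle$, $i\in S$, be independent stationary flows, and let $c\ge\rho(S)$. Then, for all $x$,
\begin{equation}\label{e_main}
P\{W_S^c>x\}\le\Phi_{S,c}(x).
\end{equation}
If $S$ is nonempty and $\nu=\rho(S)/c<1$, then moreover
\begin{equation}\label{e_pk}
\Phi_{S,c}(x)\le\Psi_{\nu,f}(x),\qquad\text{where } f=\sum_{i\in S}\frac{\rho_i}{\rho(S)}\,f_i .
\end{equation}
\end{theorem}
\begin{proof}
We prove (\ref{e_main}) by induction on $|S|$. It is trivial if $S$ is empty or $x<0$, so let $S$ be nonempty and $x\ge0$. Lemma \ref{l_rem} with $r_i=\rho_i$, the last claim of Lemma \ref{l_level}, and the induction hypothesis give
\begin{equation}\label{e_rec}
P\{W_S^c>x\}\le\sum_{i\in S}\frac{\rho_i}{c}\,E f_i\big(x-W_{S\setminus i}^{c-\rho_i}\big)
\le\sum_{i\in S}\frac{\rho_i}{c}\,\big(f_i\circledast\Phi_{S\setminus i,\,c-\rho_i}\big)(x).
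\end{equation}
The pair $(S\setminus i,c-\rho_i)$ has the same spare capacity $\delta$ as $(S,c)$. In the definition of $\Phi_{S,c}$, condition on which of the exponential variables is smallest. If it is $T$, the sum is zero. It is $T_i$ with probability $\rho_i/c$. In that case $X_i$ is retained and, by the memoryless property, the rest of the sum is independent of $X_i$ and has tail $\Phi_{S\setminus i,c-\rho_i}$. So the right side of (\ref{e_rec}) equals $\Phi_{S,c}(x)$.

For (\ref{e_pk}), realize the $T_i$ as the first points of independent Poisson processes of rates $\rho_i$. Give every point of process $i$ an independent mark with tail $f_i$, the first mark being $X_i$. The thinned sum is at most the sum of all marks before time $T$. The merged process has rate $\rho(S)$ and independent marks with tail $f$, and it has $k$ points before $T$ with probability $(1-\nu)\nu^k$.
\end{proof}

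{\bf Remark:} (i) The theorem gives the mean bound
$$
E W_S^c\le\sum_{i\in S}\frac{\rho_i}{\rho_i+\delta}\,EX_i .
$$
If $\delta,\gamma>0$ and $\sum_i\rho_iEe^{\gamma X_i}\le c$, it also gives $P\{W_S^c>x\}\le e^{-\gamma x}$. This is Lundberg's inequality for $\Psi_{\nu,f}$, obtained by iterating (\ref{e_ren}).

(ii) Stationarity cannot be dropped. If flow $i$ consists of a single burst $X_i$ at time $0$, then (\ref{e_vbc}) holds, but the backlog of the aggregate just after time $0$ is $\sum_iX_i$ at every rate $c$.

(iii) In slotted time, as used in \cite{J05}, the theorem holds with $f_i(x-\rho_i)$ in place of $f_i(x)$. To see this, place the traffic of flow $i$ in slot $k$ at time $k-\phi_i$, where the $\phi_i$ are independent and uniform on $(0,1)$. The resulting flows are independent and stationary. The variable $W_i^{\rho_i}$ exceeds its slotted counterpart by at most $\rho_i$, and $W_S^c$ is at least its slotted counterpart.

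\medskip
We next consider a {\em node}: a stochastic strict server of rate $C$, shared in any order by a through flow $A$ and by cross traffic. The sum of the cross traffic and the impairment process is $A_S$ for some set $S$. Fix $c$ with $\rho(S)\le c\le C$, and let $A^*$ be the departures of the through flow. The sample path arguments that follow adapt those of \cite{J05,CBL06}.

\begin{lemma}\label{l_left}
For each $t\ge0$ there is $s\in[0,t]$ with
$$
A^*(t)\ge A(s)+\big((C-c)(t-s)-W_S^c(t)\big)^+ .
$$
\end{lemma}
\begin{proof}
Let $s$ be the last time up to $t$ at which the server is empty; it exists by left-continuity. Then $A^*(t)\ge A^*(s)=A(s)$. During $[s,t)$ the server delivers at least $C(t-s)-I(s,t)$, and the cross traffic takes no more than its arrivals in $[s,t)$. Hence $A^*(t)-A(s)\ge C(t-s)-A_S(s,t)\ge(C-c)(t-s)-W_S^c(t)$.
\end{proof}

\begin{theorem}\label{t_con}
{\bf (P.2: Concatenation)} Let a flow cross nodes $1,\dots,H$ with rates $C_n$ and pairwise disjoint sets $S_n$. Let $c_n\ge\rho(S_n)$, $\theta>0$ and $R=\min_n(C_n-c_n)-\theta\ge0$. Then the flow receives an end-to-end weak stochastic service curve of rate $R$ with bound
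$$
g=\prod_{n=1}^{H-1}\Big(1+\frac{c_n}{\theta}\Big)\cdot\big(\Phi_{S_1,c_1}\circledast\cdots\circledast\Phi_{S_H,c_H}\big).
$$
\end{theorem}
\begin{proof}
Put $Z_1=W_{S_1}^{c_1}$ and $Z_n=W_{S_n}^{c_n}+M_\theta Z_{n-1}$, and let $A^{n*}$ be the departures from node $n$. We claim that for each $t\ge0$ there is $u\in[0,t]$ with
$$
A^{n*}(t)\ge A(u)+(R(t-u)-Z_n(t))^+.
$$
For $n=1$ this follows from Lemma \ref{l_left}. For $n>1$, that lemma and induction give $u\le s\le t$ with
$$
A^{n*}(t)\ge A(u)+\big(R(s-u)-Z_{n-1}(s)\big)^++\big((R+\theta)(t-s)-W_{S_n}^{c_n}(t)\big)^+ .
$$
The claim follows from $a^++b^+\ge(a+b)^+$.

The process $Z_{n-1}$ falls at rate at most $c_{n-1}+\theta$. By Lemma \ref{l_max} and induction, $M_\theta Z_{n-1}$ is finite, and its tail is at most $1+c_{n-1}/\theta$ times that of $Z_{n-1}$. It is independent of $W_{S_n}^{c_n}$. Theorem \ref{t_sup} and induction on $n$ now give $P\{Z_H(t)>x\}\le g(x)$.
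\end{proof}

In Theorems \ref{t_out} and \ref{t_ser}, the through flow at the node is $A=A_F$ for a set $F$ disjoint from $S$, and $a$ is a rate with $\rho(F)\le a\le C-c$.

\begin{theorem}\label{t_out}
{\bf (P.3: Output Characterization)} For every $\theta>0$, the output $A^*$ satisfies (\ref{e_vbc}) with rate $a+\theta$ and bound $(1+c/\theta)\,(\Phi_{F,a}\circledast\Phi_{S,c})$.
\end{theorem}
\begin{proof}
Let $0\le u\le t$, and take $s\le u$ from Lemma \ref{l_left} at time $u$. Since $A^*(t)\le A(t)$,
$$
A^*(t)-A^*(u)\le A(s,t)-a(u-s)+W_S^c(u)\le W_F^a(t)+a(t-u)+W_S^c(u).
$$
So the supremum in (\ref{e_vbc}) is at most $W_F^a(t)+M_\theta W_S^c(t)$. These two terms are independent. Apply Lemma \ref{l_max} with $r=c+\theta$, and then Theorem \ref{t_sup}.
\end{proof}

\begin{theorem}\label{t_per}
{\bf (P.4: Per-Flow Service)} Any through flow receives from the node a weak stochastic service curve of rate $C-c$ with bound $\Phi_{S,c}$.
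\end{theorem}
\begin{proof}
By Lemma \ref{l_left}, a violation at level $x$ requires $W_S^c(t)>x$. Apply Theorem \ref{t_sup}.
\end{proof}

\begin{theorem}\label{t_ser}
{\bf (P.5: Service Guarantees)} For all $t,x,d\ge0$, the total backlog $B(t)$ of the node and the delay $D(t)$ of the through flow satisfy
$$
P\{B(t)>x\}\le\Phi_{F\cup S,\,C}(x),\qquad
P\{D(t)>d\}\le(\Phi_{F,a}\circledast\Phi_{S,c})\big((C-c)d\big).
$$
\end{theorem}
\begin{proof}
If $s$ is the last empty time up to $t$, then $B(t)\le A_{F\cup S}(s,t)-C(t-s)\le W_{F\cup S}^C(t)$, and Theorem \ref{t_sup} applies.

If $D(t)>d$, then $A^*(t+d)<A(t)$. The time $s$ given by Lemma \ref{l_left} at $t+d$ must then satisfy $s<t$ and
$$
(C-c)(t+d-s)-W_S^c(t+d)<A(s,t)\le a(t-s)+W_F^a(t).
$$
Hence $W_F^a(t)+W_S^c(t+d)>(C-c)d$. The two terms are independent, and Theorem \ref{t_sup} bounds each.
\end{proof}

\subsection{Comparison and Other Related Work}

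Table \ref{tbl} compares three superposition rules for $N$ flows with $f_i(x)=e^{-x}$ at load $\nu$. It lists the backlog level that each rule guarantees with violation probability $\varepsilon<\min(\nu,e^{-1})$. For $\nu=0.8$ and $\varepsilon=10^{-6}$, the last row gives $68$ for every $N$.

\begin{table}[htb]
\centering
\caption{Backlog guaranteed by three superposition rules}\label{tbl}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Rule & Flows & Backlog level\\\hline\hline
\cite[Theorem 3.1]{J05} & arbitrary & $N\ln(N/\varepsilon)$\\\hline
\cite[Theorem 4.1]{J05} & independent & more than $N$\\\hline
Theorem \ref{t_sup} above & independent, stationary & at most $\ln(\nu/\varepsilon)/(1-\nu)$\\\hline
\end{tabular}
\end{table}

Relative to \cite{J05}, we add stationarity and restrict the curves to be linear. We weaken the m.b.c hypothesis to v.b.c, and our conclusions are correspondingly of v.b.c and weak type. The addition rules of the other tail-based calculi \cite{YS93,SS00,gSBB,JL08} also contain one burst term for each flow.

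Methods based on moment generating functions \cite{C00} and martingales \cite{CPS13,B22} do capture multiplexing gain. They use more information, such as effective bandwidths or a Markov model, and they exclude heavy tails. Direct conversion of a v.b.c curve does not supply this information. In the example it gives $Ee^{\gamma A_i(0,t)}\le e^{\gamma\rho_it}/(1-\gamma)$ for $0<\gamma<1$, and hence a total burst term of at least $N$. The heavy-tailed calculus of \cite{LBC12} starts from envelopes over all time scales.

The closest earlier work concerns independent stationary flows that are {\em deterministically} regulated. Bounds based on Chernoff and Hoeffding inequalities appear in \cite{KK00,CCS01,VL03}. For such flows and a given $N$ they can be smaller than ours. Comparison of regulated traffic with Poisson traffic is the theme of \cite{MB00,BPR01}, mean delay bounds of Pollaczek--Khinchine type appear in \cite{GLMR02}, and a Poisson limit for many point sources appears in \cite{CR02}. The idea that an M/G/1 queue should serve as the reference comes from this literature. Theorem \ref{t_sup} gives such a comparison for the whole distribution, at every $N$, and for unbounded burstiness. We know of no earlier result of this kind for v.b.c curves.

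\section{Non-Convex Bounding Functions}\label{s4}

Let $\check f$ be the greatest convex minorant of $f$ on $[0,\infty)$, with $\check f(x)=1$ for $x<0$. It decreases to zero, and it is continuous on $[0,\infty)$ because $f$ is right-continuous at $0$. A leaky bucket of depth $\sigma$ has $f(x)=\ind\{x<\sigma\}$ and $\check f(x)=(1-x/\sigma)^+$. We show that $f$ can nearly be replaced by $\check f$ when the flows are small. For $0<\kappa<1$, define the bounding function
$$
f^{[\kappa]}(x)=\min\{1,\check f(\kappa x)/\kappa\}.
$$

\begin{lemma}\label{l_cvx}
If $A\sim\langle f,\rho\rangle$, $0<\kappa<1$ and $r=\rho/(1-\kappa)$, then $m_A^r(x)\le\rho f^{[\kappa]}(x)$ for all real $x$.
\end{lemma}
\begin{proof}
By (\ref{e_mean}), $m_A^r\le\rho$. So it suffices to prove $m_A^r(x)\le\rho\check f(\kappa x)/\kappa$ for $x\ge0$.

Write $V=W_A^r$ and $W=W_A^\rho$, so that $V\le W$. On each component $(s_j,e_j)$ of $\{V>0\}$, the nonnegative difference $W-V$ grows at rate $r-\rho$. A component therefore cannot extend to $-\infty$. Almost surely none extends to $+\infty$, since a finite stationary process cannot tend to infinity. As $V$ vanishes at both ends,
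$$
W(e_j)-W(s_j)=h_j,\qquad\text{where } h_j=(r-\rho)(e_j-s_j).
$$

For any random measure $\mu$ that is jointly stationary with $A$,
\begin{equation}\label{e_shift}
E\sum_{j:\,s_j\in[0,1)}\mu([s_j,e_j))=E\,\mu\Big([0,1)\cap\bigcup_j[s_j,e_j)\Big).
\end{equation}
This follows by splitting the left side over the intervals $[k,k+1)$ and shifting the $k$th part by $-k$. Define the convex function
$$
\ell(y)=E\sum_{j:\,s_j\in[0,1)}(h_j-y)^+\qquad(y\ge0),
$$
and form $\mu_y$ with $W$. Since $W(s_j)\ge0$, Lemma \ref{l_level} gives
$$
(h_j-y)^+\le(W(e_j)-y)^+-(W(s_j)-y)^+\le\mu_y([s_j,e_j)).
$$
By (\ref{e_shift}), $\ell\le m_A^\rho\le\rho f$. Convexity of $\ell$ then yields $\ell\le\rho\check f$.

On $(s_j,e_j)$ we have $V(t)\le r(e_j-t)$. The time that $V$ spends above $x$ in this interval is thus at most $(e_j-s_j-x/r)^+=(h_j-\kappa x)^+/(r-\rho)$. Apply (\ref{e_shift}) to $\mu(dt)=\ind\{V(t)>x\}\,dt$ and use (\ref{e_level}):
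$$
m_A^r(x)=rP\{V>x\}\le\frac{r}{r-\rho}\,\ell(\kappa x)\le\frac{\rho}{\kappa}\,\check f(\kappa x).
$$
\end{proof}

\begin{theorem}\label{t_ref}
Let $A_i\sim\langle f_i,\rho_i\rangle$, $1\le i\le N$, be independent stationary flows. Put $\Lambda=\sum_i\rho_i$ and $C=\Lambda+\delta$. Let $0<\kappa<1$, and let $k\ge1$ be an integer such that
$$
\delta'=\delta-k\eta>0,\qquad\text{where }\eta=\frac{\kappa}{1-\kappa}\max_i\rho_i .
$$
With $\nu'=\Lambda/(\Lambda+\delta')$ and $g=\sum_i\rho_if_i^{[\kappa]}/\Lambda$,
$$
P\{W_{\{1,\dots,N\}}^C>x\}\le\Psi_{\nu',g}(x)+(\nu')^k .
$$
\end{theorem}
\begin{proof}
Write $\Psi=\Psi_{\nu',g}$, and let $X_i'$ have tail $f_i^{[\kappa]}$. For $x\ge0$, equation (\ref{e_ren}) reads
$$
\sum_{i=1}^N\rho_i\,[E\Psi(x-X_i')-\Psi(x)]=\delta'\Psi(x).
$$
Each term on the left is nonnegative. Hence, for every $S$,
\begin{equation}\label{e_sub}
\sum_{i\in S}\rho_iE\Psi(x-X_i')\le(\rho(S)+\delta')\Psi(x).
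\end{equation}
We show by induction on $j\ge0$ that $P\{W_S^c>x\}\le\Psi(x)+(\nu')^j$ whenever $c\ge\rho(S)+\delta'+j\eta$. This is trivial if $j=0$, if $S$ is empty, or if $x<0$. Otherwise take $r_i=\rho_i/(1-\kappa)\le\rho_i+\eta$, so that $c-r_i\ge\rho(S\setminus i)+\delta'+(j-1)\eta$. With $X_i'$ independent of the flows, Lemmas \ref{l_rem} and \ref{l_cvx} and the induction hypothesis give
$$
cP\{W_S^c>x\}\le\sum_{i\in S}\rho_iP\{X_i'+W_{S\setminus i}^{c-r_i}>x\}
\le\sum_{i\in S}\rho_i\big[E\Psi(x-X_i')+(\nu')^{j-1}\big].
$$
Divide by $c$, and use (\ref{e_sub}) and $\rho(S)/c\le\nu'$. The case $j=k$ is the theorem.
\end{proof}

\section{Worst-Case Flows}\label{s5}

Let $h$ be a bounding function that is convex on $[0,\infty)$. Then
$$
h(x)=\int_{(0,\infty)}(1-x/y)^+\,\pi(dy)\qquad(x\ge0),
$$
where $\pi(dy)=y\,h''(dy)$ has mass $h(0)$. Make $\pi$ a probability law by putting mass $1-h(0)$ at $0$.

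The {\em test flow} of rate $\rho$ for $h$ draws $Y$ from $\pi$. If $Y=0$, it sends fluid at rate $\rho$. Otherwise it sends bursts of size $Y$ with period $Y/\rho$ and uniform phase. This flow is stationary. Given $Y$, its virtual backlog $W$ at rate $\rho$ is uniform on $[0,Y]$, so $W$ has tail $h$. Also,
\begin{equation}\label{e_test}
A(s,t)=\rho(t-s)+W(t)-W(s).
\end{equation}
On $\{Y>0\}$, let $U$ be the age of the last burst before time $0$. The pair $(U,Y)$ has law
\begin{equation}\label{e_age}
(\rho/y)\,du\,\pi(dy),\qquad 0<u\le y/\rho .
\end{equation}

\begin{theorem}\label{t_many}
{\bf (Many Flows)} Fix a bounding function $f$ and rates $0<\Lambda<C$, and put $\nu=\Lambda/C$. Let $P_N(x)$ be the supremum of $P\{W_{\{1,\dots,N\}}^C>x\}$ over independent stationary flows $A_i\sim\langle f,\Lambda/N\rangle$. For every $x>0$,
$$
\lim_{N\to\infty}P_N(x)=\Psi_{\nu,\check f}(x).
$$
If $f$ is convex on $[0,\infty)$, then also $\sup_NP_N(x)=\Psi_{\nu,f}(x)$.
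\end{theorem}
\begin{proof}
In Theorem \ref{t_ref}, let $N\to\infty$ and then $k\to\infty$. This gives $\limsup_NP_N(x)\le\Psi_{\nu,f^{[\kappa]}}(x)$. As $\kappa\uparrow1$, $f^{[\kappa]}$ tends to $\check f$ pointwise, so the geometric sums converge in law. The limit has no atom at $x>0$. Hence $\limsup_NP_N(x)\le\Psi_{\nu,\check f}(x)$.

For the lower bound, take $N$ independent test flows of rate $\Lambda/N$ for $h=\check f\le f$. Fix $K\ge1$. Keep only the fluid flows and those last bursts with $U\le K$ and $Y\ge1/K$; this can only reduce the backlog. The total rate of the fluid flows tends in probability to $\Lambda(1-h(0))$.

Let $\Pi(dy)=\Lambda\,\pi(dy)/y$ for $y>0$. For $N\ge\Lambda K^2$, (\ref{e_age}) shows that each flow independently contributes at most one point to $(0,K]\times[1/K,\infty)$, with law $N^{-1}du\,\Pi(dy)$. These points converge in law to a Poisson process with intensity $du\,\Pi(dy)$ on that set.

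Let $J$ be the driftless subordinator with L\'evy measure $\Pi$, let $J_K$ be the sum of its jumps of size at least $1/K$, and put $C'=C-\Lambda(1-h(0))$. We obtain
$$
\liminf_NP_N(x)\ge P\Big\{\sup_{0\le u\le K}[J_K(u)-C'u]>x\Big\}.
$$
As $K\to\infty$, the right side increases to $P\{Z>x\}$, where $Z=\sup_{u\ge0}[J(u)-C'u]$.

The Pollaczek--Khinchine formula \cite{DM15} states that, if $EJ(1)<C'$, then
$$
Ee^{-\gamma Z}=\frac{(C'-EJ(1))\,\gamma}{C'\gamma-\int(1-e^{-\gamma y})\,\Pi(dy)}\qquad(\gamma>0).
$$
Here $EJ(1)=\Lambda h(0)$, so $C'-EJ(1)=C-\Lambda>0$. A variable $X$ with tail $h$ has
$$
Ee^{-\gamma X}=1-h(0)+\int_{(0,\infty)}\frac{1-e^{-\gamma y}}{\gamma y}\,\pi(dy).
$$
Therefore $Ee^{-\gamma Z}=(1-\nu)/(1-\nu Ee^{-\gamma X})$, and $Z$ has tail $\Psi_{\nu,h}$. This proves the limit. If $f$ is convex, then $\check f=f$, and Theorem \ref{t_sup} gives $P_N\le\Psi_{\nu,f}$ for every $N$.
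\end{proof}

{\bf Remark:} For $f(x)=e^{-x}$, the worst case over all $N$ is the M/M/1 tail $\nu e^{-(1-\nu)x}$. For leaky buckets of depth $\sigma$, the limiting worst case is the workload tail of the M/D/1 queue with load $\nu$ and packets of size $\sigma$.

\medskip
A bounding function $f$ is {\em subexponential} if it is positive and $(f\circledast f)(x)\sim2f(x)$ as $x\to\infty$. Its $k$-fold convolution is then asymptotic to $kf(x)$, and $f(x+K)\sim f(x)$ for each fixed $K$ \cite{FKZ13}. Pareto tails are examples. The lower bound below uses the single large burst argument familiar from reduced load equivalence \cite{AMN99}.

\begin{theorem}\label{t_fixed}
{\bf (Fixed Number of Flows)} Let $f$ be subexponential and convex on $[0,\infty)$. Fix $S=\{1,\dots,N\}$, rates $\rho_i$, and $C=\rho(S)+\delta$ with $\delta>0$. There are independent stationary flows $A_i\sim\langle f,\rho_i\rangle$ such that, as $x\to\infty$,
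$$
P\{W_S^C>x\}\sim\Phi_{S,C}(x)\sim f(x)\sum_{i\in S}\frac{\rho_i}{\rho_i+\delta}.
$$
\end{theorem}
\begin{proof}
Put $p_i=\rho_i/(\rho_i+\delta)$. The thinned sum has at most $N$ terms, and $\sum_ip_i$ terms on average. Conditioning on their number gives the second equivalence. By Theorem \ref{t_sup}, it remains to prove a lower bound.

Take independent test flows for $f$, with variables $U_i,Y_i$ and virtual backlogs $W_i$. Given $\varepsilon>0$, choose $K$ with $P\{\sum_jW_j>K\}\le\varepsilon$. Let
$$
\mathcal E_i=\{Y_i>0,\ Y_i-(\rho_i+\delta)U_i>x+K\}.
$$
These events are independent, and $P(\mathcal E_i)=p_if(x+K)$ by (\ref{e_age}). Let $\mathcal E_i'$ be the part of $\mathcal E_i$ on which $\sum_{j\ne i}W_j(-U_i)\le K$. The other flows are stationary and independent of flow $i$, so $P(\mathcal E_i')\ge(1-\varepsilon)P(\mathcal E_i)$. On $\mathcal E_i'$, (\ref{e_test}) gives
$$
W_S^C\ge A_S(-U_i,0)-CU_i\ge Y_i-(\rho_i+\delta)U_i-K>x .
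$$
By Bonferroni's inequality,
$$
P\{W_S^C>x\}\ge(1-\varepsilon)f(x+K)\sum_ip_i-N^2f(x+K)^2 .
$$
Divide by $f(x)$, let $x\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\section{Conclusions}\label{s6}

For independent stationary flows, linear v.b.c stochastic arrival curves contain enough information to give statistical multiplexing gain. The convolution in the independent case of the basic calculus can be thinned according to the spare capacity. The resulting Pollaczek--Khinchine bound is the exact worst case over all numbers of flows when the common bounding function is convex. With the convex minorant, it is the many-flows limit of the worst case for any common bounding function.

Two questions remain open. We have not determined whether $\Psi_{\nu,\check f}$ is an upper bound for every finite $N$ when $f$ is not convex; Theorem \ref{t_ref} proves this only approximately. We also make no claim of optimality for the prefactors in (P.2) and (P.3), or for the delay bound in the presence of cross traffic or impairments.

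\end{document}
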